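# How Much of the Better Basin Survives in a Globally Convexized Filled Function?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A globally convexized filled function is built so that, above the best known value, its only stationary point is one spurious local minimizer. We ask what this requirement costs. We take a smooth objective on $R^n$ whose two lowest minimizers are nondegenerate and differ in value by $\delta\to0$. We study the probability that a steepest descent trajectory of the filled function, started at random in a small fixed well around the better minimizer, reaches the best known value before leaving the well. For the functions listed by Lucidi and Piccialli this probability is $O(\delta^{(n-1)/2})$, for all parameters that respect the requirement. We then optimize over all smooth, nondecreasing, concave transformations of the objective that respect it. If the Hessian at the better minimizer is a multiple of the identity, the best order is $\delta^{(n-1)/(2+2\theta)}$, with an explicit $\theta\in(0,1]$. For any Hessian and a generic prefixed point, an explicit spectral inequality decides, apart from its equality case, whether the best probability stays bounded away from zero or decays polynomially. In two variables we find the exponent of this decay. All the lower bounds come from a square-root transformation, which needs an estimate of $\delta$ of fixed relative accuracy.

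**Key words:** Filled functions; Global optimization; Gradient flow; Trust region subproblem

## 1. Introduction

Filled function methods (Ge, 1990) leave a known local minimizer $x_1^*$ of $f:R^n\to R$ by minimizing an auxiliary function. Building on Ge and Qin (1990), Lucidi and Piccialli (2002) introduced the two smooth classes

$$
\begin{aligned}
V&=\eta(\tfrac12\|x-x_0\|^2)+\varphi(\tau[f(x)-f(x_1^*)+\rho]),\\
W&=\eta(\tfrac12\|x-x_0\|^2)\,\varphi(\tau[f(x)-f(x_1^*)+\rho]).
\end{aligned}\tag{1}
$$

For large $\tau$, the only stationary point with $f(x)\ge f(x_1^*)$ is a local minimizer at or near the prefixed point $x_0$. A descent therefore either finds a better point or falls into this minimizer. Two questions remain:

- How often does the first outcome occur?
- Does the choice of $\varphi$ matter? The theory treats $\min\{t,0\}^3$ and $\arctan t$ alike, yet Lucidi and Piccialli prefer the second in their experiments because it is less flat.

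The closest work we know is that of Zhu (2004), who gives a randomized algorithm for a related class of filled functions and proves convergence with probability one. We know of no earlier estimate of how the success probability depends on $\varphi$, and of no upper bound valid for every $\varphi$.

We study a near tie, where the global minimum is lower than $f(x_1^*)$ by a small amount $\delta$. We start the descent in a fixed well around the global minimizer, where descent on $f$ itself always succeeds. We measure the fraction of this well from which descent on the filled function succeeds before leaving it.

For the examples of $\varphi$ in Lucidi and Piccialli (2002), being less flat gains at most a constant factor. A square root gains a power of $\delta$, because it bends the trajectories towards the minimizer at every scale without stopping them. In a round well it can halve the exponent, and no admissible concave transformation does better. In a sufficiently elongated and suitably oriented well, it carries a fixed fraction of the trajectories into the vanishingly small set of better points.

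In Section 2 we define the problem, bound the slope that a filled function can have, and treat the functions (1). In Section 3 we compute the gain given by the square root. In Section 4 we prove the threshold between bounded and vanishing success probability, and in Section 5 we work out some examples. All results concern continuous steepest descent.

We denote by $\|x\|$ the Euclidean norm. Positive constants $c,C$, and those implied by $O(\cdot)$, do not depend on $\delta$, on the trajectory or on the transformation, unless we say so. We write $A\asymp B$ for $cB\le A\le CB$. All statements are for sufficiently small $\delta$.

## 2. Filled functions with a general profile

Throughout the paper $n\ge2$ and the following conditions hold.

ASSUMPTION 2.1.

(i) $f_0\in C^3(R^n)$ is coercive. Its minimum value is $0$ and is attained exactly at two points $x^*$ and $x_1^*$, with positive definite Hessians $H$ and $H_1$.

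(ii) $f=f_0+\delta\chi$, where $\chi$ is smooth, $0\le\chi\le1$, $\chi=0$ near $x^*$ and $\chi=1$ near $x_1^*$.

(iii) $x_0\notin\{x^*,x_1^*\}$, $\eta\in C^2[0,\infty)$, $\eta(0)=0$ and $\inf\eta'>0$.

We fix a small $R>0$, depending only on $f_0,\chi,\eta,x_0$. The set $\{f_0\le R^2/2\}$ then consists of two convex *wells* $U\ni x^*$ and $U_1\ni x_1^*$, which do not contain $x_0$. On each of them $f_0$ is strongly convex and $\chi$ is constant. We put $S_1=\{f\ge\delta\}$ and $S_2=\{f<\delta\}\subset U$.

A *profile* is a nondecreasing concave function $\psi\in C^2[\delta,\infty)$. It defines on $S_1$ the functions

$$V_\psi=\eta(\tfrac12\|x-x_0\|^2)+\psi(f),\qquad W_\psi=\eta(\tfrac12\|x-x_0\|^2)\exp\psi(f).$$

We fix one of these two classes. All results hold for either.

DEFINITION. A profile is *admissible* if the filled function has exactly one stationary point in $S_1$, and this point is a local minimizer lying outside $U\cup U_1$. A point of $U$ is *captured* if its steepest descent trajectory reaches $\overline{S_2}$ without leaving $U$. We denote by $p(\psi)$ the fraction of the volume of $U$ that is captured, and by $p^*(\delta)$ the supremum of $p(\psi)$ over admissible profiles.

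Admissibility is the situation of Theorems 3(a) and 5(a) of Lucidi and Piccialli (2002), with the spurious minimizer present. The values of the filled function in $S_2$ do not affect $p(\psi)$. They can be chosen afterwards so that its global minimizers lie in $S_2$.

Let $g=\eta(\frac12\|x-x_0\|^2)$ for the class $V$, and let $g$ be the logarithm of this function for the class $W$. Up to a change of time, the trajectories solve $\dot x=-\nabla P$, where $P=g+\psi(f)$.

We choose coordinates with $x^*=0$ and $H=\mathrm{diag}(h_1,\dots,h_n)$, $h_1\le\dots\le h_n$. We set $a=\nabla g(x^*)$, which is a positive multiple of $x^*-x_0$, and

$$\kappa_0=\|H^{-1/2}a\|,\quad \kappa_1=\|H_1^{-1/2}\nabla g(x_1^*)\|,\quad \bar\kappa=\min\{\kappa_0,\kappa_1\},\quad\theta=\bar\kappa/\kappa_0 .$$

We label levels by $r=\sqrt{2f}$ and put

$$r_\delta=\sqrt{2\delta},\qquad\lambda(r)=\psi'(r^2/2),\qquad k(r)=r\lambda(r).$$

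Thus $\lambda$ is nonincreasing and $\nabla P=\nabla g+\lambda\nabla f=\nabla g+k\nabla r$.

Let $u=H^{1/2}x/\|H^{1/2}x\|$ and $\Pi=I-uu^T$. Taylor's formula gives, in $U$,

$$
\begin{gathered}
r=\|H^{1/2}x\|(1+O(r)),\qquad \nabla r=H^{1/2}u+O(r),\\
r\nabla^2r=H^{1/2}\Pi H^{1/2}+O(r).
\end{gathered}\tag{2}
$$

On the level sets in $U$ we use the measure $\mu=\text{area}/\|\nabla r\|$, so that $dx=d\mu\,dr$. The constants in (2) and in Lemma 1 below do not grow when $R$ decreases.

### 2.1. ADMISSIBLE PROFILES

First we show that admissibility bounds the slope of the profile.

LEMMA 1. *Let $\psi$ be admissible and $r_\delta\le r\le R$. There are a point $x_r\in U$ of level $r$ and a number $\lambda^*\ge\lambda(r)$ with $\nabla g(x_r)+\lambda^*\nabla f(x_r)=0$. Moreover*

$$k(r)\le\kappa_0+Cr,\qquad k(r)\le\bar\kappa+C(r+\delta/r^2).\tag{3}$$

*Proof.* Extend $\psi$ affinely below $\delta$, so that the filled function is $C^1$ and coercive on $R^n$. We use two facts (Amann, 1982). The gradient of a coercive $C^1$ function with a bounded set of stationary points has degree $1$ on large balls. An isolated stationary point that is a local minimizer has index $1$.

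It follows that the gradient has degree $0$ on $\Omega=\{x\in U:f(x)<r^2/2\}$. On $\partial\Omega$ it is a positive multiple of $\nabla g+\lambda(r)\nabla f$. If $\nabla g+\lambda^*\nabla f$ had no zero on $\partial\Omega$ for any $\lambda^*\ge\lambda(r)$, this field would be homotopic to $\nabla f$, which has degree $1$. Hence $x_r$ exists. Applying $H^{-1/2}$ and taking norms gives $r\lambda^*=\kappa_0+O(r)$, and so the first bound.

The gradient also has degree $0$ on $\{x\in U_1:f(x)<r^2/2\}$, where it does not vanish. The same argument gives $(r^2-r_\delta^2)^{1/2}\lambda(r)\le\kappa_1+Cr$. This proves the second bound for $r\ge2r_\delta$. For $r\le2r_\delta$ it follows from the first, since $\delta/r^2\ge1/8$. □

These bounds can be attained up to the error terms. For $0<\kappa\le\bar\kappa$ and $\delta\le\rho\le2\delta$, define the *square-root profile* by

$$\psi_{\kappa,\rho}'(f)=\frac\kappa s\max\Big\{1-\frac sR,0\Big\}^2,\qquad s=\sqrt{2[f-f(x_1^*)+\rho]}.$$

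Here $\rho$ is an upper estimate of the gap, whereas in (1) it is a lower estimate.

LEMMA 2. *The profile $\psi_{\kappa,\rho}$ is admissible, and*

$$k(r)=\kappa+O\big(r+(\rho-\delta)/r^2\big).\tag{4}$$

*Proof.* Formula (4) follows from $s^2=r^2+2(\rho-\delta)$. Where $r\ge R$ the profile is constant, so the only stationary point there is the local minimizer $x_0$. A point of $S_1$ with $r<R$ lies in one of the wells. If it were stationary, taking norms as above would give $k(r)\ge\bar\kappa-Cr$. But $k(r)\le\bar\kappa(1-r/R)$, which is smaller when $CR<\bar\kappa$. □

### 2.2. CAPTURED TRAJECTORIES

From now on $\psi$ is admissible, and a captured trajectory is stopped at the level $r_\delta$. The gradient of $P$ may be arbitrarily small in $U$. The next lemma shows that captured trajectories nevertheless do not linger. Its proof uses the length argument of Łojasiewicz (1984).

LEMMA 3. *Along a captured trajectory, $r(t')\le Cr(t)$ for $t\le t'$. If $r\ge2r_\delta$ on $[t,t']$, then also $t'-t\le Cr(t)$.*

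*Proof.* Let $\underline g(r)$ be the minimum of $g$ on the level $r$ in $U$. Since $\lambda^*\ge c/R$, the function $g+\lambda^*f$ is convex on $U$, and $x_r$ minimizes it. Hence $\underline g(r)=g(x_r)$, and for $r'<r$

$$\underline g(r')-\underline g(r)\ge\lambda(r)(r^2-r'^2)/2 .$$

Summing over fine partitions shows that $\underline P(r)=\underline g(r)+\psi(r^2/2)$ is nonincreasing.

The function $E=P-\underline P(r_\delta)$ decreases along the trajectory and is nonnegative at its end. We claim that, along the trajectory,

$$0\le E\le g-\underline g(r)\le Cr\min\{1,\|\nabla P\|^2\}.\tag{5}$$

Only the bound by $Cr\|\nabla P\|^2$ needs proof. If $k(r)$ is below a small constant, then $\|\nabla P\|\ge c$. Otherwise $g+\lambda(r)f$, with $\lambda(r)$ frozen, is strongly convex on $U$ with modulus $c/r$. Comparing its values at $x$ and $x_r$ gives the bound.

Suppose $r(t)\ge2r_\delta$. Some later arc joins the levels $r(t)$ and $r(t)/2$ while $r\le r(t)$. Its length is at least $cr(t)$, and on it (5) gives

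$$-\frac{d}{dt}\sqrt E\ge c\,\|\dot x\|/\sqrt{r(t)}.$$

Therefore $E(t)\ge cr(t)$, and then $\|\nabla P(x(t))\|\ge c$ by (5). Both assertions now follow from $E\le Cr$ and $\dot E=-\|\nabla P\|^2$. □

Now we pass from areas on a level set to volumes of starting points.

LEMMA 4. *Let $2r_\delta\le r_1\le R$, and let $\Sigma$ be a Borel subset of the level $r_1$ in $U$. The captured points with $r>r_1$ whose trajectories first meet this level in $\Sigma$ have volume at most*

$$C\mu(\Sigma)\exp\Big(C\int_{r_1}^R\lambda\,dr\Big)\le C\mu(\Sigma)\,r_1^{-C_1}.$$

*Proof.* By Lemma 3 the level is reached within time $C$, and at time $t$ before the arrival we have $r\ge\max\{r_1,ct\}$. Concavity of $\psi$ gives $\Delta P\le C+C\lambda$. Since $\lambda$ is nonincreasing,

$$\int\Delta P\,dt\le C+C\int_{r_1}^R\lambda\,dr .$$

By Liouville's formula, the backward flow from $\Sigma$, as a map of the arrival point and the time, has Jacobian at most $C\exp\int\Delta P\,dt$. The area formula gives the first bound, and (3) gives the second. □

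*Observation 1.* Start the trajectory uniformly in a fixed box containing $U$. The probability that it ever reaches $\overline{S_2}$ is at least $c\,p(\psi)$. It is also at most $C\,p(\psi)$ if $\lambda(R)=0$ and no line through $x_0$ meets both wells.

Indeed, outside the wells the trajectories are then segments directed to $x_0$. So they enter $U$ at most once, and never meet both wells. The successful starting points outside $U$ have volume at most $C$ times the flux through the captured entry points. Since $\Delta P\le C$ near $\partial U$, these entry points sweep out, in a short fixed time, a captured volume of at least $c$ times that flux.

### 2.3. THE FUNCTIONS OF LUCIDI AND PICCIALLI

The choice $\varphi(t)=\min\{t,0\}^3$ gives a constant profile. The trajectories are then straight, and the captured set is the shadow of $\overline{S_2}$ seen from $x_0$. Hence $p\asymp\delta^{(n-1)/2}$. The next theorem covers the other listed choices, $\arctan t$, $t/(1+t)$ and $1-e^{-t}$.

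THEOREM 1. *Let $\varphi\in C^2[0,\infty)$ be concave, with $\varphi(0)=0$ and $\varphi'>0$, and let $t\varphi'(t)$ be nonincreasing for $t\ge t_1>0$. Put $T=\tau(f-\delta+\rho)$, where $\tau>0$ and $0<\rho\le\delta$. Let $\psi=\gamma\varphi(T)$ with $\gamma>0$, or let $\psi=\log\varphi(T)$. If $\psi$ is admissible, then*

$$p(\psi)\le C\delta^{(n-1)/2},$$

*where $C$ depends on $\varphi$ but not on $\tau,\rho,\gamma$.*

*Proof.* By Lemma 4 with $r_1=2r_\delta$, it suffices to bound $\int_{r_\delta}^R\lambda\,dr$. Note that $T/r^2$ is nondecreasing in $r$.

In the first case $\lambda=\gamma\tau\varphi'(T)$. Let $s$ be the smallest level in $[r_\delta,R]$ with $T\ge t_1$, or $s=R$ if there is none. For $r<s$ we have $\lambda(r)\le\lambda(s)\varphi'(0)/\varphi'(t_1)$. For $r>s$ the product $T\lambda$ is nonincreasing, so $\lambda(r)\le\lambda(s)s^2/r^2$. The integral is thus at most $Ck(s)$, which is bounded by (3).

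In the second case $T\lambda=\tau T\varphi'(T)/\varphi(T)$. The function $t\varphi'(t)/\varphi(t)$ lies in $[\varphi'(t_1)/\varphi'(0),1]$ for $t\le t_1$ and is nonincreasing afterwards. Hence $\lambda(r)\le C\lambda(r_\delta)r_\delta^2/r^2$, and the integral is at most $Ck(r_\delta)$. □

## 3. The gain given by the square-root profile

Put $b=H^{1/2}a$ and $\nu=u^T(b+kHu)$. By (2), the trajectories satisfy

$$\dot r=-\nu+O(r),\qquad r\dot u=-\Pi(b+kHu)+O(r).\tag{6}$$

Where $\nu\ge c$ and $r$ is small, we can follow a trajectory backwards with $r$ as the parameter. We call this the *outward flow*. Its vector field is $Y=\nabla P/D$, where $D=\nabla P^T\nabla r$.

In $\operatorname{div}Y=\Delta P/D-\nabla P^T\nabla D/D^2$, the two terms containing $k'$ cancel. Therefore (2) gives

$$r\frac{du}{dr}=G+O(r),\qquad r\operatorname{div}Y=F+O(r),\tag{7}$$

where

$$G(u,k)=\frac{\Pi(b+kHu)}{\nu},\qquad F(u,k)=\frac k\nu(\operatorname{tr}H-u^THu)-G^T\Big(G+\frac k\nu\Pi Hu\Big).$$

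The outward flow maps level sets to level sets. It multiplies $\mu$ by $\exp\int\operatorname{div}Y\,dr\asymp\exp\int F\,dr/r$.

### 3.1. ROUND WELLS

For a round well and constant $k$, the leading part of (6) is the classical pursuit problem of a swimmer who heads for a fixed point in a uniform current. Lemma 1 says that, up to its error terms, the swimmer cannot be faster than the current.

THEOREM 2. *If $H=hI$, then for all $\rho\in[\delta,2\delta]$*

$$p^*(\delta)\asymp p(\psi_{\bar\kappa,\rho})\asymp\delta^{\frac{n-1}{2(1+\theta)}} .$$

*Proof.* Let $\psi$ be admissible, let $j=k/\kappa_0$, and let $\alpha$ be the angle between $x$ and $a$. Then $\nu=h\kappa_0(\cos\alpha+j)$. In the cone $\alpha\le\pi/3$, (7) gives

$$r\frac{d\alpha}{dr}=-\frac{\sin\alpha}{\cos\alpha+j}+O(r),\qquad F=\frac{(n-1)j}{1+j}+O(\alpha^2).$$

So the cone is invariant under the outward flow. An orbit that starts in it at a level $r_1\le R/2$ satisfies $\alpha\le C(r_1/r)^c+Cr$. Hence $\int\alpha^2dr/r\le C$.

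Let $A(r_1)$ be the set swept out by these orbits up to the level $R$. Integrating over the levels, we obtain

$$\operatorname{vol}A(r_1)\asymp r_1^{n-1}\exp\Big((n-1)\int_{r_1}^R\frac{j}{1+j}\frac{dr}r\Big).$$

The function $r+\delta/r^2$ has bounded integral against $dr/r$ on $[r_\delta,R]$. Thus (3) shows that this volume is at most $Cr_1^{(n-1)/(1+\theta)}$, and (4) shows that it has exactly this order for $\psi_{\bar\kappa,\rho}$. Since $A(r_\delta)$ is captured, the lower bound follows.

For the upper bound it suffices to show that every captured point with $r\ge10r_\delta$ lies in $A(10r_\delta)$. Consider $q=\|x\|(1-\cos\alpha)$. By the first bound in (3),

$$\dot q=\|a\|(1-j)(1-\cos\alpha)+O(r)\ge-Cr .$$

By Lemma 3, $q$ decreases by at most $C\delta$ between the first arrivals at the levels $10r_\delta$ and $2r_\delta$. At the second arrival $q\le2\|x\|$. At the first we therefore have $1-\cos\alpha\le0.4+o(1)$, so $\alpha\le\pi/3$. □

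### 3.2. GENERAL WELLS

The field $\Pi(b+\kappa Hu)$ is the gradient on the unit sphere of

$$Q(u)=b^Tu+\tfrac\kappa2u^THu .$$

So the directions of approach to $x^*$ are the stationary points of a trust region subproblem. We introduce its secular function

$$\Phi(\sigma)=\sum_{i=1}^n\frac{h_ia_i^2}{(\sigma-h_i)^2},\qquad\Phi(0)=\kappa_0^2 .$$

Let $\sigma>0$ be different from the eigenvalues of $H$, and let $\kappa=\Phi(\sigma)^{1/2}$. Then $u_\sigma=(\sigma I-H)^{-1}b/\kappa$ is a unit vector with $b+\kappa Hu_\sigma=\kappa\sigma u_\sigma$. At $(u_\sigma,\kappa)$ we have

$$G=0,\qquad\nu=\kappa\sigma>0,\qquad F=\Gamma(\sigma):=\frac{\operatorname{tr}H-u_\sigma^THu_\sigma}{\sigma}.$$

The Hessian of $Q$ on the sphere at $u_\sigma$ is the restriction of $\kappa(H-\sigma I)$ to $u_\sigma^\perp$. We set

$$\Gamma^*=\sup\{\Gamma(\sigma):\sigma>h_n,\ \Phi(\sigma)\le\bar\kappa^2\}>0 .$$

The square root improves on Theorem 1 for every Hessian.

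THEOREM 3. *For every $\beta>(n-1-\Gamma^*)/2$ there are $\kappa\in(0,\bar\kappa]$ and $\epsilon_0,c>0$ such that $p(\psi_{\kappa,\rho})\ge c\delta^\beta$ for all $\rho\in[\delta,(1+\epsilon_0)\delta]$.*

*Proof.* Choose $\sigma>h_n$ with $\kappa^2=\Phi(\sigma)\le\bar\kappa^2$ and $\Gamma(\sigma)>n-1-2\beta$. The point $u_\sigma$ is a nondegenerate maximizer of $Q$. Hence $G(\cdot,\kappa)$ points strictly into a small spherical cap $N$ around it, on which $\nu>0$ and $F>n-1-2\beta$.

By (4), these properties persist with $k(r)$ in place of $\kappa$ and with the error terms of (7), provided $r\le r_0$ and $r_0,\epsilon_0$ are small. The outward orbits that start at the level $r_\delta$ with $u\in N$ therefore keep $u\in N$ up to the level $r_0$. They consist of captured points, and they sweep out a volume of at least $cr_\delta^{n-1}r_\delta^{-(n-1-2\beta)}$. □

## 4. A threshold for capture with probability bounded below

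In this section we require the prefixed point to be generic.

ASSUMPTION 4.1. The vector $x^*-x_0$ is not orthogonal to any eigenspace of $H$.

We can then choose the coordinates so that all $a_i\ne0$. We put

$$\Phi^*=\min_{h_1<\sigma<h_2}\Phi(\sigma),$$

with $\Phi^*=+\infty$ if $h_1=h_2$. We shall show that the sign of $\Phi^*-\bar\kappa^2$ decides the behaviour of $p^*$. The difficulty lies in the upper bound, because $k(r)$ may oscillate from one scale to the next.

### 4.1. THE SIGNS OF THE COORDINATES

Let $z_i=x_i/a_i$ and $v_i=1+\lambda h_iz_i$. Then $|z_i|\le C_0r$, and

$$\dot z_i=-v_i+\omega_i,\qquad r\dot r=-\sum_ih_ia_i^2z_iv_i+O(r^2).\tag{8}$$

Here $\omega_i=-[\partial_ig-a_i+\lambda(\partial_if-h_ix_i)]/a_i$ is $O(r)$, and it has Lipschitz constant $C$ on each level set.

By (8) we can fix $\epsilon>0$ such that $r\frac d{dt}(z_i/r)\le-\frac12$ whenever $|z_i|\le\epsilon r$. The times at which $|z_i|\le\epsilon r$ thus form one interval, which we call a *transition*. On it $\int dt/r\le4\epsilon$, so $r$ changes by a bounded factor. A trajectory has at most $n$ transitions.

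Consider a captured trajectory that starts at a level at least $r_1$, and let $2r_\delta\le r_2<r_1$. Its part between the first arrivals at $r_1$ and $r_2$ is a *window*. A window that meets no transition is a *stretch*. On a stretch the set $J=\{i:z_i>0\}$ is constant.

LEMMA 5. *There are constants $L,c_0,r_0>0$ such that every stretch with $r_1\le r_0$ and $r_2\le r_1/L$ has the following properties.*

*(a) From the first arrival at $r_1/L$ onwards,*

$$z_i\ge\epsilon r\ \ (i\in J),\qquad z_i\le-\epsilon r,\ \ v_i\le-c_0\ \ (i\notin J),\qquad\dot r\le-c_0.\tag{9}$$

*(b) If $\Phi^*>\bar\kappa^2$ and $r_1/r_2$ exceeds a suitable constant, then $|J|\ge2$.*

*Proof.* (a) Take $L=8C_0/\epsilon$. For $s\in[r_2,r_1/L]$, let $t_0$ and $t_1$ be the first arrivals at $Ls$ and $s$. On $[t_0,t_1]$ we have $\lambda\le\bar\lambda:=\lambda(s)$.

Let $i\notin J$ and $y=-z_i$. By (8) and Lemma 3,

$$\dot y\ge1-Cr_0-\bar\lambda h_iy,\qquad y(t_0)\ge8C_0s,\qquad y(t_1)\le C_0s .$$

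When $y$ first equals $2C_0s$ we have $\dot y\le0$. For small $r_0$ this gives $2C_0s\bar\lambda h_i\ge1/2$, and so $\bar\lambda h_iy(t_0)\ge2$.

The function $w=\bar\lambda h_iy-1+Cr_0$ thus satisfies $w(t_0)\ge1$ and $\dot w\ge-\bar\lambda h_iw$. Lemma 3 gives $\bar\lambda(t_1-t_0)\le CL$, so $w(t_1)\ge c$. Hence $v_i(t_1)\le-c_0$ if $r_0$ is small.

All the products $z_iv_i$ are now at least $cr$ at time $t_1$. After decreasing $c_0$ and $r_0$, (8) gives $\dot r(t_1)\le-c_0$. This holds at the first arrival at every level $s\in[r_2,r_1/L]$. So $r$ cannot stop decreasing, every time in question is a first arrival, and (9) follows.

(b) By (2),

$$k^2=\sum_ih_ia_i^2(\lambda z_i)^2+O(r).\tag{10}$$

If $J$ were empty, (9) would give $k^2\ge(1+c_0)^2\kappa_0^2-Cr$. For small $r_0$ this contradicts (3).

Suppose now that there are stretches, for varying $\delta$ and $\psi$, with $J=\{i\}$ and $r_1/r_2\to\infty$. Put $m=\lambda z_i\in[0,C]$ and $q_j=-z_j/z_i\in[c,C]$ for $j\ne i$. From (8),

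$$z_i\dot q_j=1+q_j-(h_j-h_i)mq_j+O(r).\tag{11}$$

We average with respect to $dt/z_i$ over the part described in (a). This measure is comparable with $|dr|/r$. Its mass therefore tends to infinity, and the averages of $r$ and $\delta/r^2$ tend to zero.

Denote limits of averages along a subsequence by $\langle\cdot\rangle$. Averaging (11), and (11) divided by $q_j$, gives

$$(h_j-h_i)\langle mq_j\rangle=1+\langle q_j\rangle,\qquad(h_j-h_i)\langle m\rangle=1+\langle1/q_j\rangle .$$

Hence $\langle m\rangle>0$ and $h_j>h_i$ for all $j\neq i$, so $i=1$. With $\sigma=h_1+1/\langle m\rangle$, the second identity reads

$$\langle1/q_j\rangle=\frac{h_j-\sigma}{\sigma-h_1}.$$

Thus $h_1<\sigma<h_2$. Since $\langle q_j\rangle\ge1/\langle1/q_j\rangle$, the first identity gives $\langle mq_j\rangle\ge1/(h_j-\sigma)$. By (3), (10) and Jensen's inequality,

$$\bar\kappa^2\ge\langle k^2\rangle\ge h_1a_1^2\langle m\rangle^2+\sum_{j\ge2}h_ja_j^2\langle mq_j\rangle^2\ge\Phi(\sigma).$$

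This contradicts $\Phi^*>\bar\kappa^2$. □

The next lemma shows that two positive coordinates produce an instability which no admissible profile can remove. The proof is an invariant cone argument, of the kind used in hyperbolic dynamics.

LEMMA 6. *Let $|J|\ge2$ and $2r_\delta\le r_2<r_1\le r_0$, with $r_0$ small enough. Let $\Sigma$ be the compact set of points of level $r_1$ whose trajectories satisfy (9) until they reach the level $r_2$. Then, for a constant $c_1>0$,*

$$\mu(\Sigma)\le Cr_1^{n-1}(r_2/r_1)^{c_1}.$$

*Proof.* Fix two indices $i_1,i_2\in J$. Take two points of $\Sigma$ that differ only in these coordinates. Parametrize their trajectories $x,\tilde x$ by $\ell=r_1-r$, and let a prime denote $d/d\ell$. The two trajectories share the value of $\lambda$, and $\lambda'\ge0$. Put

$$\zeta_i=\int_{z_i}^{\tilde z_i}\frac{dz}{1+\lambda h_iz}.$$

The denominator has modulus $\asymp1$. It is positive for $i\in J$ and negative otherwise. In particular $\|\zeta\|\asymp\|\tilde x-x\|$.

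On the segment $[x,\tilde x]$, the derivative $\partial f/\partial z_i$ has the same sign as this denominator, and modulus $\asymp r$. Hence $0=f(\tilde x)-f(x)=\sum\pi_i\zeta_i$ with positive weights $\pi_i\asymp r$. Consequently

$$\max_i\zeta_i\ge c_2\|\zeta\|_\infty,\qquad\min_i\zeta_i\le-c_2\|\zeta\|_\infty.\tag{12}$$

We have $z_i'=(-v_i+\omega_i)/D$, where $D=-\dot r\ge c_0$. On a level set, $v_i$ and $D$ have Lipschitz constant $C/r$. So the values of $\omega_i/(v_iD)$ at $x$ and $\tilde x$ differ by $O(\|\zeta\|)$, and

$$\zeta_i'=\frac1D-\frac1{\tilde D}-\lambda'A_i\zeta_i+O(\|\zeta\|),$$

where $A_i$ is a weighted mean of $h_iz/(1+\lambda h_iz)$ between $z_i$ and $\tilde z_i$.

Let $B=C_0h_n$ and $\bar A=Br/(1+Bk)$. Then $A_i\le\bar A$ for $i\in J$, while $A_i\ge1/\lambda\ge\bar A$ for $i\notin J$. Therefore $\xi=\zeta\exp\int_0^\ell\bar A\lambda'$ satisfies

$$\xi_i'=\phi+\beta_i\xi_i+O(\|\xi\|),\qquad\beta_i\ge0\ (i\in J),\quad\beta_i\le0\ (i\notin J),\tag{13}$$

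where $\phi$ does not depend on $i$.

Let $[\xi_-,\xi_+]$ be the smallest interval containing the $\xi_i$ with $i\in J$, and let $w$ be its length. Let $d$ be the largest distance of any $\xi_j$ from this interval. By (12), initially $d=0$ and $w\asymp\|\tilde x-x\|$.

As long as $d\le c_2w/2$, (12) implies $\xi_-\le0\le\xi_+$ and $\|\xi\|\le Cw$. Then (13) gives, almost everywhere,

$$\xi_+'\ge\phi-Cw,\qquad\xi_-'\le\phi+Cw .$$

It also gives $\xi_j'\le\phi+Cw$ if $\xi_j>\xi_+$, and $\xi_j'\ge\phi-Cw$ if $\xi_j<\xi_-$. Hence

$$w'\ge-Cw,\qquad d'\le Cw,\qquad (d/w)'\le C .$$

Since $\ell\le r_0$ is small, the condition $d\le c_2w/2$ persists and $w\ge w(0)/2$ throughout.

Finally,

$$\bar A\lambda'=\big(\log(1+Bk)\big)'+\frac{Bk}{(1+Bk)r}.$$

As $k$ is bounded, $\int\bar A\lambda'\,d\ell\le C+(1-c_1)\log(r_1/r_2)$. At the level $r_2$ we have $\|\zeta\|\le Cr_2$. So the initial distance of the two points is at most $Cr_1(r_2/r_1)^{c_1}$.

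The set $\Sigma$ lies on a graph of $x_{i_1}$ over the other coordinates, with bounded slope. We have bounded the diameter of the sections of its projection by lines parallel to the axis $x_{i_2}$. Fubini's theorem completes the proof. □

### 4.2. THE THRESHOLD

We can now prove the main result.

THEOREM 4. *Let Assumption 4.1 hold.*

*(a) If $\Phi^*<\bar\kappa^2$, there are $\kappa\in(0,\bar\kappa)$ and $\epsilon_0,c>0$ such that $p(\psi_{\kappa,\rho})\ge c$ for all $\rho\in[\delta,(1+\epsilon_0)\delta]$.*

*(b) If $\Phi^*>\bar\kappa^2$, there is $\beta>0$ such that $p^*(\delta)\le C\delta^\beta$.*

*Proof.* (a) Since $\Phi\to\infty$ at $h_1$, there is $\sigma\in(h_1,h_2)$ with $\kappa^2=\Phi(\sigma)<\bar\kappa^2$ and $\Phi'(\sigma)<0$. This is the condition of Martínez (1994) for $u_\sigma$ to be a local, nonglobal minimizer of $Q$.

To check it, note that $H-\sigma I$ is invertible and has exactly one negative eigenvalue. Its quadratic form takes the value $\Phi'(\sigma)/(2\kappa^2)<0$ at $(H-\sigma I)^{-1}u_\sigma$. The orthogonal complement of this vector for the form is $u_\sigma^\perp$, so the form is positive definite there.

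Hence $-\Pi(b+\kappa Hu)$ points strictly into a small cap $N$ around $u_\sigma$, on which $\nu\ge c$. Take $r_0$ and $\epsilon_0$ small. By (4) and (6), a trajectory that starts in $\{u\in N,\ r\le r_0\}$ stays in this set, with $\dot r\le-c$, until it is captured. The volume of the set does not depend on $\delta$.

(b) Choose $M$ with $c_1(M-1)\ge C_1+1$, where $C_1$ and $c_1$ come from Lemmas 4 and 6. Define levels $s_0>\dots>s_n$ by

$$s_n^M=\delta^{1/4},\qquad s_{l+1}=s_l^{2M}.$$

Then $s_0=\delta^\beta$ for a fixed $\beta>0$. The points with $r\le s_0$ have volume $O(s_0^n)$.

Every other captured trajectory contains the $n+1$ windows from $s_l$ to $s_l^M$. In the $l$-th window $r\ge s_l^M$, while in the later ones $r\le Cs_l^{2M}$ by Lemma 3. So no transition meets two windows, and some window $l$ is a stretch.

By Lemma 5 this stretch has $|J|\ge2$. Moreover, the trajectory first meets the level $r_1=s_l/L$ in the set $\Sigma$ of Lemma 6, with $r_2=s_l^M$. By Lemmas 4 and 6, the starting points with given $l$ and $J$ have volume at most

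$$Cs_l^{\,c_1(M-1)-C_1}\le Cs_l\le C\delta^\beta .$$

Summing over $l$ and $J$ proves the claim. □

### 4.3. THE EXACT EXPONENT IN TWO VARIABLES

In the plane, letting $k$ oscillate does not improve the exponent of Theorem 3.

THEOREM 5. *Let $n=2$, let Assumption 4.1 hold, and let $\Phi^*>\bar\kappa^2$. Then*

$$p^*(\delta)=\delta^{(1-\Gamma^*)/2+o(1)}.$$

*Proof.* The lower bound is Theorem 3.

For the upper bound, suppose that $z_i\le\epsilon r$ at a captured point with $r\le r_0$. This inequality persists along its trajectory. If $r/r_\delta$ were at least a large constant $K$, we could choose three long, well separated windows. One of them would be a stretch with $|J|\le1$, against Lemma 5(b).

So the captured points with $Kr_\delta\le r\le r_0$ have $z_1,z_2>\epsilon r$. At these points $u$ lies in a closed arc $N$ on which $b_1u_1,b_2u_2\ge c$. In particular $\nu\ge c$, and the outward flow applies.

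It suffices to prove that, for every $\Gamma'>\Gamma^*$, the outward orbits in this region satisfy

$$\int_{Kr_\delta}^{s}F\,\frac{dr}r\le\Gamma'\log\frac{s}{Kr_\delta}+C(\Gamma')\qquad(s\le r_0).\tag{14}$$

Indeed, by (7) the captured part of each level $s\in[Kr_\delta,r_0]$ then has measure $O(r_\delta^{1-\Gamma'})$, and Lemma 4 deals with the points above $r_0$.

Suppose (14) fails. Since $F$ is bounded, there are orbits with $s/r_\delta\to\infty$ on which the average of $F$ against $dr/r$ exceeds $\Gamma'$. Along a subsequence, the distributions of $(u,k)$ converge weakly. By (3) the limit is a probability measure on $N\times[0,\bar\kappa]$, and under it $F$ has mean at least $\Gamma'$.

Regard $G$ as a scalar, by means of the unit tangent $e$ to the circle. By (7), $\Theta'(u)G$ has mean zero for every $\Theta\in C^1(N)$. Every continuous function on an arc is a derivative. Hence the conditional mean of $G$ given $u$ vanishes almost surely.

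Fix such a $u$. Put $b_0=b^Tu>0$, $m_0=u^THu$, $m_1=e^THu$ and $y=k/\nu$. Then $y$ increases with $k$, and $1/\nu=(1-m_0y)/b_0$. Thus $G$ is affine in $y$.

The conditional mean $\bar y$ of $y$ therefore corresponds to some $\kappa\in[0,\bar\kappa]$ with $G(u,\kappa)=0$. This means $b^Te=-\kappa m_1$, and so

$$G=m_1(1+\kappa m_0/b_0)(y-\bar y),\qquad F=(\operatorname{tr}H-m_0)y-G^2-m_1yG .$$

The conditional mean of $m_1yG$ is a nonnegative multiple of the variance of $y$. Hence the conditional mean of $F$ is at most $F(u,\kappa)$.

If $\kappa=0$, this value is $0$. Otherwise $b=\kappa(\sigma I-H)u$ for some $\sigma$, and $b_iu_i>0$ forces $\sigma>h_2$. Then $\Phi(\sigma)=\kappa^2$ and $F(u,\kappa)=\Gamma(\sigma)\le\Gamma^*$. So the mean of $F$ is at most $\Gamma^*$, a contradiction. □

## 5. Examples

*Comparison of the two classes.* Let $\eta(t)=t$ and $H=H_1=hI$. Put $d_0=\|x^*-x_0\|$ and $d_1=\|x_1^*-x_0\|$. Then $\theta=\min\{1,d_1/d_0\}$ for the additive class, and $\theta=\min\{1,d_0/d_1\}$ for the multiplicative class.

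By Theorem 2, one of the two classes always attains the order $\delta^{(n-1)/4}$, which is the square root of the order in Theorem 1. It is the additive class when the better minimizer is the nearer to $x_0$, and the multiplicative class when it is the farther.

*Elongated wells.* Let Assumption 4.1 hold. If $h_2\le2h_1$, then $|\sigma-h_i|<h_i$ for all $i$ and all $\sigma\in(h_1,h_2)$. Hence $\Phi^*>\Phi(0)\ge\bar\kappa^2$, and Theorem 4(b) applies.

If $h_1<h_2$, let $\alpha$ be the acute angle between $x^*-x_0$ and the longest axis of the well. The condition

$$h_2\,\theta^2\cos^2\alpha>4h_1$$

gives $\Phi(h_2/2)\le4\|a\|^2/h_2<\bar\kappa^2$, and Theorem 4(a) applies.

*Two variables.* For $n=2$,

$$\Phi^*=\frac{\big((h_1a_1^2)^{1/3}+(h_2a_2^2)^{1/3}\big)^3}{(h_2-h_1)^2}.$$

Let $\theta=1$, $m=h_2/h_1$ and $w^3=m\tan^2\alpha$. The inequality $\Phi^*<\bar\kappa^2$ becomes

$$(1+w)^3-(m-1)^2(1+w^3/m^2)<0 .$$

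The left side increases for $w\ge0$ and vanishes at $w=m(m-2)/(2m-1)$. So case (a) of Theorem 4 occurs exactly when

$$m>2\qquad\text{and}\qquad\tan\alpha<m\Big(\frac{m-2}{2m-1}\Big)^{3/2}.$$

Table 1 gives some values of this bound.

*Table 1.* Critical angle for $n=2$ and $\theta=1$

| $h_2/h_1$ | 2 | 3 | 5 | 10 | 100 |
|---|---|---|---|---|---|
| $\alpha$ | 0° | 15.0° | 43.9° | 69.9° | 88.3° |

We have not settled the equality case $\Phi^*=\bar\kappa^2$, nor the exact exponent in Theorem 4(b) for wells that are not round when $n\ge3$. Outside the setting of Observation 1, the upper bounds concern a single visit to the well. The cost of following the trajectories with a discrete method is not addressed here.

## References

Amann, H. 1982, A Note on Degree Theory for Gradient Mappings, *Proceedings of the American Mathematical Society* 85, 591–595.

Ge, R. 1990, A Filled Function Method for Finding a Global Minimizer of a Function of Several Variables, *Mathematical Programming* 46, 191–204.

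Ge, R. and Qin, Y.F. 1990, The Globally Convexized Filled Functions for Global Optimization, *Applied Mathematics and Computation* 35, 131–158.

Łojasiewicz, S. 1984, Sur les trajectoires du gradient d'une fonction analytique, *Seminari di Geometria 1982–1983*, Università di Bologna, 115–117.

Lucidi, S. and Piccialli, V. 2002, New Classes of Globally Convexized Filled Functions for Global Optimization, *Journal of Global Optimization* 24, 219–236.

Martínez, J.M. 1994, Local Minimizers of Quadratic Functions on Euclidean Balls and Spheres, *SIAM Journal on Optimization* 4, 159–176.

Zhu, W. 2004, On the Globally Concavized Filled Function Method, *Optimization Online*, 2004/05/882.
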